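# Limits of the local picking rule in coordinate descent for full configuration interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigensolvers WTPM-CD and CDFCI choose each coordinate among the neighbors of the previous one. We study this rule in exact arithmetic without compression. It can converge to a non-stationary point from the standard initialization, already for an irreducible $4\times4$ matrix. For irreducible matrices with simple low eigenvalues, it converges from almost every point near a minimizer. Even when it converges, it can be exponentially slow. For one eigenpair, we construct matrices of order $n$, with at most five nonzeros per row and Hessian condition number at most five, on which reducing the error by a certain constant factor takes $2^{\Omega(n)}$ steps. The bound survives sign changes and factor-two changes of the couplings. For artificial two-body Hamiltonians it is doubly exponential in the number of orbitals, whereas the unrestricted greedy rule needs a bounded number of steps.

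**Key words.** Eigensolver, Coordinate Descent Method, Full Configuration Interaction, Lower Bound

**MSC codes.** 65F15, 65K05, 68Q25

## 1. Introduction

Full configuration interaction (FCI) reduces the many-electron Schrödinger equation to the computation of the $p$ lowest eigenpairs of a sparse symmetric matrix $A\in\mathbb R^{n\times n}$. Often $n$ is too large for even one dense vector to be stored. Gao, Li, and Shen [5] approach the problem through weighted trace-penalty minimization (WTPM),

$$
\min_{X\in\mathbb R^{n\times p}} f(X)=\frac12\operatorname{tr}(X^\top AX)+\frac\mu4\|X^\top X-W\|_{\mathrm F}^2, \tag{1.1}
$$

where $\mu>0$ and $W=\operatorname{diag}(w_1,\dots,w_p)$. Their solver, WTPM-CD, minimizes over one entry of $X$ per step. Within a column, it picks the largest gradient entry among the rows coupled by $A$ to the row picked last. We call this the *local rule*. It comes from coordinate descent FCI (CDFCI) [13] and is also used in the CDFCI software [14].

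The introduction of [5] anticipates global convergence and a local linear rate governed by the Hessian. Its conclusion lists a convergence proof, and an explanation of the effect of the picking rule, as open problems.

Earlier results fall into two groups. The first concerns rules that can reach every coordinate at every step. Li, Lu, and Wang [8] analyze such rules for the leading eigenvalue problem. Li and Wu [9] prove local linear convergence of compressed CDFCI to the solution of a restricted problem, with the largest gradient entry taken over all coordinates. We call that choice the *global rule*. These theorems do not cover the local rule.

The second group consists of negative results for other rules. Powell [11] showed that cyclic coordinate descent can fail on a specially designed nonconvex function. Sun and Ye [12] proved a polynomial gap between cyclic and random orders. In graph exploration, walks guided by visit times or visit counts can take exponentially long [1, 3]. We know of no earlier convergence theorem, counterexample, or superpolynomial lower bound for the local rule.

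In this paper we prove the following for the uncompressed iteration.

1. **Generic convergence.** If $A$ is irreducible and satisfies the assumptions of [5], then WTPM-CD converges from almost every point near a minimizer, for every $p$ (Theorem 2.2). For $p=1$ and small weight, it converges from the standard initialization for almost every matrix and weight with a weakly coupled, well separated reference state (Theorem 2.4).
2. **Failure.** For every $p$, there is an irreducible matrix on which no column converges to an eigenvector from the standard initialization (Theorem 3.1). Failure also occurs arbitrarily close to a minimizer (Remark 2).
3. **An exponential lower bound.** For $p=1$, the error can stagnate for $2^{\Omega(n)}$ steps throughout an open set of well-conditioned matrices with a fixed sparse pattern. If one coupling is exponentially small, the asymptotic convergence factor is no better than $1-2^{-\Omega(n)}$ (Theorem 4.1).
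4. **A doubly exponential lower bound.** For $p=1$ and artificial two-body Hamiltonians on $18K+4$ spin-orbitals, the stagnation lasts $2^{2^K}$ steps (Theorem 4.3).

Thus the Hessian analysis of [5] cannot be turned into an iteration bound for WTPM-CD that is polynomial in the condition number and the dimension.

Section 2 proves the convergence results. Sections 3 and 4 give the small counterexamples and the lower bounds. Section 5 discusses what remains open.

## 2. Convergence Analysis

Let $(\lambda_i,v_i)$ be the eigenpairs of $A$ in increasing order, and let $\rho(x)=x^\top Ax/x^\top x$. The gradient of (1.1) is

$$
G(X)=AX+\mu X(X^\top X-W).
$$

When $p=1$ we write $x,g,w$ for $X,G,W$.

**Assumption 1.** $\lambda_1<\dots<\lambda_{p+1}$ and $w_1>\dots>w_p>\lambda_p/\mu$.

Under this assumption, the global minimizers are the $2^p$ matrices with columns $\pm\sqrt{w_\ell-\lambda_\ell/\mu}\,v_\ell$, and the Hessian is positive definite at each of them [5, Theorems 2.2 and 2.4].

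Two distinct rows $j,k$ are *adjacent* if $A_{jk}\ne0$. WTPM-CD keeps a pointer $k_\ell$ for each column and visits the columns cyclically. A step in column $\ell$ has three parts.

1. The *candidates* are $k_\ell$ and the rows adjacent to it. Pick a candidate $k$ that maximizes $|G_{k\ell}|$.
2. Replace $X_{k\ell}$ by a global minimizer of $f$ along that coordinate.
3. Set $k_\ell=k$.

Ties may be broken arbitrarily. The *standard initialization*, as in [5], is $X^{(0)}=(e_{i_1},\dots,e_{i_p})$, where $i_1,\dots,i_p$ index the smallest diagonal entries of $A$ in increasing order. The pointers then start at $k_\ell=i_\ell$.

Replacing $(A,W)$ by $(A+\sigma I,W+\sigma\mu^{-1}I)$ leaves $G$ unchanged, so zero diagonal entries have no significance below. For $p=\mu=1$, the method is CDFCI applied to $A-wI$.

### 2.1. Limit Points

A *basin* is a set $U=\{X\in\mathcal B:f(X)<\tau\}$ such that $\mathcal B$ is compact and convex, the Hessian is positive definite on $\mathcal B$, $f\ge\tau$ on $\partial\mathcal B$, and every coordinate line search from $U$ ends in $U$. A basin is open and convex.

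For $X\in U$ and a set $S$ of coordinates, let $P_S(X)$ minimize $f$ among the points of $\mathcal B$ that agree with $X$ outside $S$. It is the only such point with $G_S=0$, and it lies in $U$. By the implicit function theorem, it is an analytic function of the entries outside $S$. The line search in coordinate $i$ is $P_i=P_{\{i\}}$.

Let $R$ be the set of coordinates picked infinitely often. A *gate* is a coordinate $(k',\ell)\notin R$ such that $(k,\ell)\in R$ for some $k$ adjacent to $k'$.

**Lemma 2.1 (Limit Points).** *Suppose $A$ is irreducible and some iterate lies in a basin. Then the iterates converge to a point $\bar X$, which equals $P_R(X^{(t)})$ for all large $t$. The gradient $G(\bar X)$ vanishes at every gate. If $\bar X$ is not stationary, a gate exists.*

*Proof.* The first part adapts a classical argument for projections applied in arbitrary order; compare [2]. Discard finitely many steps, so that only coordinates in $R$ are picked. The values $f(X^{(t)})$ decrease to a limit $f_\infty$. Let $X^{(t_s)}\to\hat X\in U$ along a subsequence, and put $Z=\{i\in R:G_i(\hat X)=0\}$.

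Suppose $Z\ne R$. Let $t_s'\ge t_s$ be the first time at which the next pick is outside $Z$. Passing to a subsequence, we may assume that this pick is a fixed coordinate $i$ and that $X^{(t_s')}$ converges. Its limit agrees with $\hat X$ outside $Z$ and has value $f_\infty$. Since $\hat X=P_Z(\hat X)$, that limit is $\hat X$. The decrease at these steps therefore tends to $f(\hat X)-f(P_i(\hat X))>0$, which is impossible.

Hence $Z=R$, and every accumulation point equals $P_R(X^{(t)})$. A gate is a candidate infinitely often, and the gradient entries actually picked tend to zero. So the gradient vanishes at the gate in the limit. Finally, $R$ meets every column. If it does not contain every coordinate, irreducibility provides a gate. ∎

### 2.2. Generic Initial Points

By Lemma 2.1, failure requires a gate to be frozen at exactly the right value. We show that this is a null event. Pulling null sets back through the iteration is an idea familiar from saddle avoidance [7]. Here each step loses a dimension, so we work on hypersurfaces.

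**Theorem 2.2 (Local Convergence).** *Let $A$ be irreducible, let Assumption 1 hold, and let $X^*$ be a global minimizer. There is a neighborhood $U$ of $X^*$ such that WTPM-CD converges to $X^*$ for Lebesgue-almost every $X^{(0)}\in U$ and all initial pointers.*

*Proof.* By irreducibility, every eigenvector has at least two nonzero entries. We can therefore surround the minimizers by small closed balls, on which the Hessian is positive definite, so that no coordinate line meets two balls. Let $\tau$ be the minimum of the coercive function $f$ outside their interiors. Then $\tau>f(X^*)$, and the part $U$ of $\{f<\tau\}$ in the ball around $X^*$ is a basin.

Let $\pi_i$ delete coordinate $i$. The hypersurface $\Sigma_i=\{X\in U:G_i(X)=0\}$ is the graph of an analytic function $\phi_i$ on the convex set $\pi_i(U)$. Write $\iota_i$ for its parametrization, so that $P_i=\iota_i\pi_i$.

We claim that preimages of null sets under $\pi_j\iota_i$ are null. For $j=i$ this map is the identity. For $j\ne i$ its Jacobian determinant is $\pm\partial_j\phi_i$. By analyticity, it suffices to show that this derivative does not vanish identically.

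Suppose that it does, and write $i=(k,\ell)$ and $j=(k',\ell')$. Through every point of $\Sigma_i$ there is then a segment in direction $j$ on which $G_i$ vanishes. So all coefficients of $G_i$, as a polynomial in $X_j$, vanish on $\Sigma_i$. There are two cases.

- If $k\ne k'$ and $\ell\ne\ell'$, the linear coefficient is $\mu X_{k\ell'}X_{k'\ell}$. Both factors are free coordinates on $\Sigma_i$, so it cannot vanish identically.
- Otherwise the quadratic coefficient is $\mu X_{k\ell}$. Then $\phi_i\equiv0$, and the polynomial $G_i|_{X_i=0}$ vanishes identically. But its linear part is $\sum_{r\ne k}A_{kr}X_{r\ell}$, which is nonzero by irreducibility.

This proves the claim. It follows that preimages of null sets are null under every map

$$
\pi_jP_{i_t}\cdots P_{i_1}=(\pi_j\iota_{i_t})(\pi_{i_t}\iota_{i_{t-1}})\cdots(\pi_{i_2}\iota_{i_1})\pi_{i_1}.
$$

If the limit is not $X^*$, Lemma 2.1 gives a gate $u$ with

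$$
X^{(t)}_u=\big(P_{R\cup\{u\}}(X^{(t)})\big)_u
$$

for large $t$. The right side depends only on entries outside $R\cup\{u\}$. For any $j\in R$, this confines $\pi_j(X^{(t)})$ to the graph of a function, which is a null set. There are countably many choices of $R,u,j,i_1,\dots,i_t$, so the exceptional initial points form a null set. ∎

### 2.3. Generic Matrices

Theorem 2.2 says nothing about a prescribed sparse initial point. For $p=1$ we can vary the matrix instead. Denote the reference row by $\mathsf o$ and list it first.

**Assumption 2.** $p=\mu=1$, and

$$
A=\begin{pmatrix}0&b^\top\\ b&B\end{pmatrix},\qquad B\succ\tfrac12I,\qquad 0<w<\tfrac34,\qquad 0<\|b\|<c_0\sqrt w,
$$

where $c_0$ is a sufficiently small absolute constant.

This implies Assumption 1, because $\lambda_1<0$ and $\lambda_2>1/2$.

**Lemma 2.3.** *Under Assumption 2, the first step from the standard initialization gives $\pm\sqrt w\,e_{\mathsf o}$. By symmetry, take the positive sign. All later iterates lie in a basin that contains a global minimizer, and its points $x=(x_{\mathsf o},x_\perp)$ satisfy*

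$$
|x_{\mathsf o}-\sqrt w|\le6\|b\|,\qquad \|x_\perp\|\le5\|b\|. \tag{2.1}
$$

*Proof.* Initially $g=(1-w,b)$, so the first step updates $\mathsf o$ and reaches $f=0$. The second step makes $f$ negative. Substitute $x=(\sqrt w\,y,wz)$ and $b=\sqrt w\,\tilde b$ to get

$$
F(y,z)=w^{-2}f(x)=y\,\tilde b^\top z+\tfrac12z^\top Bz+\tfrac14(y^2+w\|z\|^2-1)^2. \tag{2.2}
$$

If $F\le0$, then both $\|z\|$ and $|y^2+w\|z\|^2-1|$ are at most $4\|\tilde b\||y|$. For small $c_0$ this gives $\|z\|\le5\|\tilde b\|$ and $\big||y|-1\big|\le6\|\tilde b\|$.

On $\mathcal B=\{|y-1|\le7c_0,\ \|z\|\le7c_0\}$, the Hessian of $F$ is $\operatorname{diag}(2,B)+O(c_0)$, which is positive definite. Also, $F<0$ forces $y\,\tilde b^\top z<0$, so a line search cannot change the sign of $y$. Thus $\{F<0,\ y>0\}$ is a basin. It contains a global minimizer because $F$ is even. ∎

**Theorem 2.4 (Standard Initialization).** *Fix a connected off-diagonal sparsity pattern. For almost every $(A,w)$ with this pattern that satisfies Assumption 2, WTPM-CD converges from the standard initialization to a global minimizer.*

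*Proof.* Allowing zero entries within the pattern, the parameters $\xi=(\tilde b,B,w)$ range over an open convex set. The maps $P_S$ are defined on $\{F\le0\}\cap\mathcal B$, which lies in the interior of $\mathcal B$. They depend analytically on the point and on $\xi$, up to and including $w=0$.

Suppose convergence fails. Apply Lemma 2.1 at a late time when the pointer is next to a gate, and delete consecutive repetitions of a pick. We obtain a walk $\mathsf o=k_0,k_1,\dots,k_s$ in the graph, a set $R$, and a vertex $u\notin R$ adjacent to $k_s$, such that

$$
\Phi(\xi):=\partial_uF\big(P_RP_{k_s}\cdots P_{k_1}(1,0)\big)=0.
$$

There are countably many such analytic functions. It suffices to show that none is identically zero.

Take $w=0$ and negative entries on all edges. By (2.2), the mixed second derivatives of $F$ are then negative on edges and zero elsewhere. At $(1,0)$ we have $\nabla F\le0$ entrywise, with strict inequality at the neighbors of $k_0$. If this holds for $k_{i-1}$, then $P_{k_i}$ strictly increases coordinate $k_i$, and it holds afterwards for $k_i$. After the whole walk, $\nabla F\le0$ and $\partial_uF<0$.

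The displacement $d$ produced by $P_R$ solves $\bar H_{RR}\,d=-\nabla_RF$, where $\bar H$ is an average of Hessians. The matrix $\bar H_{RR}$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Hence $d\ge0$ and $\Phi<0$. By continuity, $\Phi<0$ for small $w>0$ as well. ∎

## 3. Failure in Small Systems

We now show that the exceptional behavior occurs. Let

$$
T=\begin{pmatrix}1&-\frac12&0&0\\-\frac12&0&-1&0\\0&-1&3&-\frac32\\0&0&-\frac32&1\end{pmatrix}.
$$

**Theorem 3.1 (Non-Stationary Limits).** *Take $\mu=1$ and the standard initialization.*

*(i) For $A=T$ and $p=w=1$, WTPM-CD converges to $\bar x=(0,1,\frac12,\frac12)^\top$. At this point $g=(-\frac12,0,0,0)^\top$ and $\rho(\bar x)-\lambda_1>0.1$.*

*(ii) Let $r_1<\dots<r_p<w_p<\dots<w_1<r_1+\frac12$. There is an irreducible matrix of order $4p$, satisfying Assumption 1 and with smallest diagonal entries $r_1,\dots,r_p$, for which every column converges to a nonzero vector that is not an eigenvector.*

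*Proof.* (i) Consider $x=(0,1,y,z)^\top$ with $y,z\in[0,\frac12]$, and put $s=y^2+z^2$. Then

$$
g_1=-\tfrac12,\qquad g_2=s-y,\qquad g_3=(3+s)y-\tfrac32z-1,\qquad g_4=(1+s)z-\tfrac32y.
$$

The line searches in $y$ and $z$ are strictly convex. Both $g_3$ and $g_4$ vanish at $(\frac12,\frac12)$, and $\partial_zg_3=\partial_yg_4<0$ on the square. Consequently, updating row 3 when $0\le z<\frac12$ gives $0<y<\frac12$. Updating row 4 when $0<y<\frac12$ gives $0<z<\frac12$.

The first pick is row 3. To find the pick after any update of row 3, put $\eta=\frac12-y$, $\zeta=\frac12-z$, and $\sigma=\frac12-s$. Then $0\le\sigma\le\min\{\frac12,\eta+\zeta\}$ and $g_2=\eta-\sigma$. The equation $g_3=0$ reads $\frac32\zeta=\frac72\eta+\sigma y$, so $\zeta\le4\eta$. Therefore

$$
-g_4=2\eta+\sigma(1-\eta-\zeta)\ge\max\{2\eta,\ \sigma-\tfrac12\eta\}. \tag{3.1}
$$

Since $\eta>0$, this exceeds $|g_2|$. Row 4 is picked and $z$ increases. This makes $g_3$ negative, so row 3 is picked again.

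The pointer alternates between rows 3 and 4 forever, and $y,z$ increase to a limit with $g_3=g_4=0$. By (3.1) and $\zeta\le4\eta$, the limit is $(\frac12,\frac12)$. Finally, $\rho(\bar x)=-\frac12$, whereas $\lambda_1\le\rho(\frac13,1,\frac12,\frac12)=-\frac{35}{58}$.

(ii) Put $a_\ell=w_\ell-r_\ell\in(0,\frac12)$ and take the direct sum of the blocks $r_\ell I+a_\ell T$. The eigenvalues of each block are simple and strictly increasing in its first diagonal entry. Raise these entries so that the spectra of the blocks are disjoint. Then join the first rows of consecutive blocks by nonzero entries, small enough to keep the spectrum simple. The smallest diagonal entries are $r_1,\dots,r_p$, and interlacing gives $\lambda_p\le r_p<w_p$.

As long as column $\ell$ is supported on the last three rows of block $\ell$ for each $\ell$, the columns evolve independently. Since $1-a_\ell>a_\ell$, the first step in column $\ell$ rescales its reference entry to $\pm\sqrt{a_\ell}$. After that, the column is $\pm\sqrt{a_\ell}$ times the sequence in (i). Its limit $\bar x_\ell$ vanishes in the first row of the block, but $A\bar x_\ell$ does not. ∎

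**Remark 1.** The increments tend to zero, so the stopping test of [5], a weighted sum of recent increments, reports convergence. Part (i) also holds with the compression of [5] for any threshold $\varepsilon\le0.3$. That scheme only discards changes of size at most $\varepsilon$ to zero entries of $Ax$. Here the first increment exceeds $0.3$, and all entries of $Tx$ stay negative afterwards.

**Remark 2.** The null set in Theorem 2.2 cannot be removed by shrinking $U$. Replace $T_{12}=T_{21}$ by a small $\delta\ne0$. At $\delta=0$, the point $\bar x$ is a minimizer. There $\partial_3\partial_4f=-1$, and $dg_2/dg_4=4/7$ along the curve $g_3=0$ in the $(x_3,x_4)$-plane.

For small $\delta$, choose $\hat x$ arbitrarily near the minimizer with $g_2=g_3=g_4=0\ne g_1$. In the $(x_3,x_4)$-plane through $\hat x$, start from another nearby point with $g_4=0$ and pointer 4. Since $\partial_3\partial_4f\ne0$, no step lands exactly on $\hat x$. By continuity, $|g_2|<|g_4|$ after every update of row 3. The pointer again alternates, and the limit is $\hat x$.

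## 4. Slowdown in Large Systems

The preceding examples rely on an exact cancellation. The examples in this section do not. Throughout, $p=\mu=1$ and the initialization is standard.

### 4.1. Test Matrices

The graph is a chain of cells, with two routes of different lengths from each cell to the next. The pointer will traverse every combination of routes. Doubling constructions of this kind are known for label-correcting shortest path algorithms [6]. The difficulty here is that the pointer moves only along edges, and the symmetry of $A$ makes every update attract it backward. The quartic term also couples nonadjacent rows.

Cell $0$ is a single vertex $\mathsf a_0=\mathsf r_0$. For $1\le i\le m$, cell $i$ has eight vertices $\mathsf a,\mathsf b,\mathsf c,\mathsf d,\mathsf e,\mathsf u,\mathsf v,\mathsf r$. We usually omit the subscript $i$ and mark vertices of cell $i-1$ by a prime. Three further vertices $\mathsf y,\mathsf z,\mathsf o$ give $n=8m+4$. The *short edges* and their lengths are as follows.

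| Edge | $\mathsf{ab}$ | $\mathsf{ac}$ | $\mathsf{bd}$ | $\mathsf{ce}$ | $\mathsf{ea}'$ | $\mathsf{du}$ | $\mathsf{uv}$ | $\mathsf{va}'$ | $\mathsf{br}$ | $\mathsf{yz}$ | $\mathsf{ya}_m$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| Length | 50 | 51 | 49 | 96 | 95 | 64 | 62 | 61 | 114 | 1 | 52 |

The *long edges* $\mathsf{bc},\mathsf{cd},\mathsf{de},\mathsf{ur}',\mathsf{rr}'$, and $\mathsf{zr}_m$ have length 500. They let the pointer move while transmitting almost no gradient. The only remaining edge is $\mathsf{oz}$. The graph is connected and has maximum degree four.

Given $q\in(0,1)$, let $\mathcal F_m(\beta)$ consist of the symmetric matrices with this graph such that

- $A_{\mathsf{oo}}=0$, and the other diagonal entries lie in $[1,2]$;
- $|A_{\mathsf{oz}}|=\beta$;
- $\frac12q^L\le|A_{jk}|\le2q^L$ on each edge $jk$ of length $L$.

The signs of the couplings are arbitrary.

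### 4.2. Exponential Lower Bound

**Theorem 4.1 (Exponential Slowdown).** *There is an absolute constant $q\in(0,1)$ with the following property. Let $m\ge2$, $0<\beta\le q^{500}$, $A\in\mathcal F_m(\beta)$, and $\frac14\le w\le\frac12$. The Hessian at a minimizer has condition number at most 5, and $\rho(x^{(0)})-\lambda_1\le2\beta^2$. Moreover:*

*(i) For $0\le t\le2^{\lfloor m/2\rfloor}$,*

$$
\rho(x^{(t)})-\lambda_1\ge q^{110}\beta^2.
$$

*(ii) If $\beta\le q^{300m+1000}$, then for all $t\ge0$,*

$$
\rho(x^{(t)})-\lambda_1\ge q^{110(1+t/2^m)}\beta^2.
$$

Assumption 2 holds for small $q$. By Theorem 2.4, the method does converge for almost every choice of these data.

We prepare the proof by describing the intended trajectory. All constants in $O,\Omega,\Theta$ below are absolute. In particular, they do not depend on $q,m,\beta$, or $t$. The constant $q$ is chosen last.

**Deposits.** After the first step, the only nonzero gradient entry is $|g_{\mathsf z}|=\sqrt w\,\beta$. The *size* of a later update of $j$ is $|g_j|$ just before it. The update sets $x_j^+=x_j-g_j/h$, where $h$ is a mean value of $\partial_j^2f$. By (2.1), $h\in[\frac13,3]$. It resets $g_j$ to zero and adds to every other $g_k$ the *deposit* $\theta g_j$, where

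$$
\theta=-\frac{A_{jk}+x_k(x_j+x_j^+)}{h}. \tag{4.1}
$$

We say that a vertex *holds* the deposits received since its last update. Apart from the initial value at $\mathsf z$, their sum is its gradient entry.

By (2.1), the second term in the numerator is at most $10\beta$ in absolute value. Hence

$$
\begin{aligned}
q^L/7\le|\theta|&\le7q^L&&\text{on a short edge of length }L,\\
|\theta|&\le36q^{500}&&\text{on a long edge},\\
|\theta|&\le33\beta&&\text{for every other pair}.
\end{aligned} \tag{4.2}
$$

**The script.** Define words in the vertices by

$$
\omega_0=\mathsf a_0,\qquad
\omega_i=\mathsf a\,\mathsf b\,\mathsf c\,\mathsf d\,\mathsf e\;\omega_{i-1}\;\mathsf u\,\mathsf v\;\omega_{i-1}\;\mathsf r.
$$

The word $\omega_i$ has $9\cdot2^i-8\ge2^i$ letters. An occurrence of it is a *call* of cell $i$. The size of a call is the size of its first update. A *round* is $(\mathsf{zy})^{27}\omega_m$, and the *script* is an infinite succession of rounds.

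A *detour* is an excursion from $\mathsf z$ to $\mathsf o$ and back, including the extra update of $\mathsf z$. A deposit is *stray* if it is made during a detour or falls under the last line of (4.2).

Each scripted update after the first has a *source*, which is an earlier update across a short edge.

- Within a call, the sources are given by $\mathsf a\to\mathsf b,\mathsf c$; $\ \mathsf b\to\mathsf d,\mathsf r$; $\ \mathsf c\to\mathsf e$; and $\mathsf d\to\mathsf u\to\mathsf v$.
- The two updates of $\mathsf a'$ have sources $\mathsf e$ and $\mathsf v$, respectively.
- The source of $\mathsf y$ is the latest scripted $\mathsf z$, and conversely. The source of $\mathsf a_m$ is the first $\mathsf y$ of the round.

The *predicted size* of an update is the absolute value of the deposit from its source. An update is *regular* if its size is within a factor two of the prediction. The first update of $\mathsf z$ is regular by convention. Across a source edge of length $L$, regular sizes change by a factor in $[q^L/14,14q^L]$.

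**Lemma 4.2 (One Step).** *Suppose that the updates after the first step, apart from completed detours, form a nonempty initial segment of the script and are regular. Let $\nu$ be the predicted size of the next scripted update. Suppose that the stray deposits held by each candidate other than $\mathsf o$ total at most $q\nu$ in absolute value.*

*Then the next scripted vertex is a candidate and has gradient of magnitude $(1+O(q))\nu$. Every other candidate, except possibly $\mathsf o$, has gradient $O(q\nu)$.*

*Proof.* Assign the size $\nu$ to the upcoming update. Relative to a call of size $\gamma$, say that a quantity has *order* $k$ if its magnitude is $\Theta(q^k\gamma)$, and order at least $k$ if it is $O(q^k\gamma)$. Adding lengths along source edges shows that the two inner calls have orders 242 and 286.

First we show that successive calls of any one cell satisfy

$$
\gamma_{\mathrm{new}}/\gamma_{\mathrm{old}}\ge14^{-56}q^{54}. \tag{4.3}
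$$

For cell $m$, the two calls are linked by 56 source edges of net length 54. Now assume (4.3) for cell $i$. Two calls of cell $i-1$ inside one call of cell $i$ have ratio at least $14^{-8}q^{44}$. Successive calls inside different calls of cell $i$ have at least $14^{-8}q^{-44}\ge1$ times the ratio of those outer calls. This proves (4.3), with no loss along the chain.

Next fix a call of cell $i\ge1$. Table 1 lists the deposits that its vertices receive along short edges. There is one more: $\mathsf v$ receives a deposit of order 303 from the first $\mathsf a'$, before its own update. Deposits made along long edges during the call have order at least 500.

*Table 1. Orders of non-stray deposits.*

| Vertex | From its source | Received after its update | Left from before the call, at least |
|---|---|---|---|
| $\mathsf a$ | 0 | 100, 102 | 46 |
| $\mathsf b$ | 50 | 148, 278 | 94 |
| $\mathsf c$ | 51 | 243 | 189 |
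| $\mathsf d$ | 99 | 227 | 173 |
| $\mathsf e$ | 147 | 337, 381 | 283 |
| $\mathsf u$ | 163 | 287 | 233 |
| $\mathsf v$ | 225 | 347 | 293 |
| $\mathsf r$ | 164 | none | 368 |

Every vertex of a cell is updated in every call of that cell. So the first seven entries of the last column follow from the preceding column by (4.3).

Between calls, only $\mathsf a$ and $\mathsf r$ receive non-stray deposits. The vertex $\mathsf a$ receives its source deposit and, if $i=m$, 26 more of order at least 2. The vertex $\mathsf r$ receives long-edge deposits from $\mathsf u_{i+1}$, $\mathsf r_{i+1}$, or $\mathsf z$. Relative to the next call of cell $i$, these updates have orders at least

$$
163-286,\qquad 164-54-242,\qquad -53,
$$

respectively. Their deposits therefore have order at least 368. The same reasoning applies to the single vertex of cell 0.

Each vertex holds a bounded number of non-stray deposits. Thus its source deposit, once received, dominates their sum up to a relative error $O(q)$. Table 2 now compares the candidates. The pointer itself has zero gradient.

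*Table 2. Choices within a call.*

| Pointer | Next vertex and its order | Other neighbors, with lower bounds on their orders |
|---|---|---|
| $\mathsf a$ | $\mathsf b$: 50 | $\mathsf c$: 51 |
| $\mathsf b$ | $\mathsf c$: 51 | $\mathsf d$: 99, $\mathsf a$: 100, $\mathsf r$: 164 |
| $\mathsf c$ | $\mathsf d$: 99 | $\mathsf a$: 100, $\mathsf e$: 147, $\mathsf b$: 500 |
| $\mathsf d$ | $\mathsf e$: 147 | $\mathsf b$: 148, $\mathsf u$: 163, $\mathsf c$: 500 |
| $\mathsf e$ | $\mathsf a'$: 242 | $\mathsf c$: 243, $\mathsf d$: 500 |
| first $\mathsf a'$, $i\ge2$ | $\mathsf b'$: 292 | $\mathsf c'$: 293, $\mathsf v$: 293, $\mathsf e$: 337 |
| first $\mathsf r'$ | $\mathsf u$: 163 | $\mathsf r$: 164, all others: 242 |
| $\mathsf u$ | $\mathsf v$: 225 | $\mathsf d$: 227, $\mathsf r'$: 500 |
| $\mathsf v$ | $\mathsf a'$: 286 | $\mathsf u$: 287 |
| second $\mathsf a'$, $i\ge2$ | $\mathsf b'$: 336 | $\mathsf c'$: 337, $\mathsf e$: 337, $\mathsf v$: 347 |
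| second $\mathsf r'$ | $\mathsf r$: 164 | $\mathsf u$: 287, all others: 286 |

For $i<m$, the outside neighbors of $\mathsf a$ and the choice at $\mathsf r$ are covered by the primed rows for cell $i+1$.

It remains to check the top of the chain. Measure orders relative to the first update of the round. For $0\le j\le26$, the updates of $\mathsf z$ and $\mathsf y$ have orders $2j$ and $2j+1$.

- At $\mathsf z$, the vertex $\mathsf y$ has order $2j+1$ and $\mathsf r_m$ has order at least 500. For $j=0$, the deposit left on $\mathsf y$ by the previous round has order 51.
- At $\mathsf y$, the vertex $\mathsf z$ has order $2j+2$ and $\mathsf a_m$ has order 53. So $\mathsf z$ wins for $j\le25$, and $\mathsf a_m$ wins for $j=26$.
- At $\mathsf a_m$, the orders of $\mathsf b_m,\mathsf c_m,\mathsf y$ are $103,104,105$.
- At $\mathsf r_m$, the vertex $\mathsf z$ has order 54, and the other neighbors have order at least 201.

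In every case the scripted vertex wins by at least one order. Stray deposits add at most $q\nu$. ∎

*Proof of Theorem 4.1.* Since $B\succ\frac12I$, we have $-2\beta^2\le\lambda_1<0$, which bounds the initial error. The Hessian at a minimizer has eigenvalues $2(w-\lambda_1)$ and $\lambda_i-\lambda_1$ for $i\ge2$. They lie in $[\frac12,2+O(q)]$.

We show by induction that the method follows the script with regular updates. For small $q$, Lemma 4.2 provides the induction step once stray deposits and the vertex $\mathsf o$ are controlled. The factor two in the definition of regularity is recovered at each step, so no constant grows with time. We also use that the sizes of the regular updates in a call of size $\gamma$ total at most $2\gamma$, which follows by induction on the cell.

*Trajectory in (i).* Put $k=\lfloor m/2\rfloor$, and consider the steps up to the end of the first call of cell $k$. There are at least $2^k$ of them. Their sizes after the first step total $O(\beta)$, so $\mathsf o,\mathsf y,\mathsf z$ hold stray deposits totaling $O(\beta^2)$. When one of these vertices is a candidate, $\nu=\Omega(q^{103}\beta)$. Thus they satisfy the required bound, and no detour occurs.

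A cell vertex that has never been updated has $x_j=0$, so by (4.1) it holds no stray deposit. Consider a previously updated candidate in cell $i$.

If $i\ge k$, it was updated in the first call of cell $i$, which is still running. Let $\gamma$ be the size of that call. The stray deposits total $O(\beta\gamma)$, while Table 2 gives $\nu=\Omega(q^{336}\gamma)$. This suffices because $\beta\le q^{500}$.

If $i<k$, all deposits it holds were made during the first call of cell $k$. That call has size $\gamma\le\beta q^{241(m-k)}\le\beta q^{241k}$. The entries of $x$ in cells $0,\dots,k$ are at most $6\gamma$ in magnitude, so by (4.1) the stray deposits total $O(\gamma^3)$. Every update in this call has $\nu\ge q^{287k}\gamma$. The ratio is $O(\beta^2q^{195k})$, which is less than $q$.

This completes the induction. At each of these times $t\ge1$, some $j\in\{\mathsf y,\mathsf z\}$ holds an unused source deposit or the initial gradient. Hence

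$$
|g_j|=\Omega(q^{54}\beta),\qquad |g_{\mathsf o}|=O(\beta^2). \tag{4.4}
$$

*Trajectory in (ii).* Let $\zeta$ be the size of the latest scripted update of $\mathsf z$. Successive values of $\zeta$ have ratio $\Theta(q^2)$. Whenever $\mathsf y$ is picked from $\mathsf z$, we have $|g_{\mathsf o}|\le|g_{\mathsf y}|=O(q\zeta)$. From then through the next scripted update of $\mathsf z$, the vertex $\mathsf o$ receives only $O(\beta\zeta)$. Since $g_{\mathsf o}$ starts at zero, it is $O(\zeta/q)$ whenever a detour can begin.

A detour therefore deposits $O(\beta\zeta/q)$ on each vertex. After it, $|g_{\mathsf o}|$ is far smaller than $|g_{\mathsf y}|=\Theta(q\zeta)$. So at most one detour follows each scripted $\mathsf z$. If a tie keeps the pointer at $\mathsf o$, the iterate does not change and the bounds below remain valid.

Let $\zeta_0$ be the size of the first update of the current round. Every vertex except $\mathsf o$ is updated in each round, so its stray deposits come from the last two rounds. They total $O(\beta q^{-55}\zeta_0)$. On the other hand, $\nu=\Omega(q^{54+287m}\zeta_0)$. The assumption on $\beta$ makes the ratio less than $q$, and the induction continues forever.

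If $N$ rounds have been completed before the current one, then $N\le t/2^m$ and $\zeta_0\ge\frac12\beta q^{55N}$. One vertex $j\in\{\mathsf y,\mathsf z\}$ holds an unused source deposit, so

$$
|g_j|=\Omega(q^{54+55N}\beta),\qquad |g_{\mathsf o}|=O(q^{-3}|g_j|). \tag{4.5}
$$

*Energy error.* The residual $r=Ax-\rho(x)x$ differs from $g$ by a multiple of $x$. By (2.1) and either (4.4) or (4.5),

$$
\|x\|\,\|r\|\ge|x_{\mathsf o}r_j-x_jr_{\mathsf o}|=|x_{\mathsf o}g_j-x_jg_{\mathsf o}|\ge|g_j|/3.
$$

Also $\|x\|\le1$ and

$$
\|r\|^2\le\|(A-\lambda_1I)x\|^2\le3(\rho(x)-\lambda_1)\|x\|^2.
$$

Thus $\rho(x)-\lambda_1\ge g_j^2/27$. For small $q$ this gives both bounds for $t\ge1$, and $\rho(x^{(0)})=\rho(x^{(1)})$. ∎

**Remark 3.** The global rule is fast on the same matrices. Lemma 2.3 applies to it, and the Hessian in the basin has spectrum in $[\frac13,3]$. After $t\ge1$ steps the gradient has at most $s_t=\min\{n,5t\}$ nonzero entries. As in the standard analysis [10], $f-f^*\le\frac32s_t\|g\|_\infty^2$, while the next step gains at least $\|g\|_\infty^2/6$. So $f-f^*$ contracts by $1-1/(9s_t)$.

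Minimizing $f$ along the ray through $x$ gives $\rho(x)-\lambda_1\le8(f(x)-f^*)$. Also $f(x^{(1)})-f^*=O(\beta^2)$. For $\epsilon\le\frac12$, the global rule therefore reaches error $\epsilon\beta^2$ in $O(\min\{n\log(1/\epsilon),\epsilon^{-45}\})$ steps. For fixed $\epsilon$, this is bounded independently of $n$.

**Remark 4.** The proof of Theorem 4.1 works for any rule that picks a candidate whose gradient is at least one third of the largest candidate gradient in magnitude. This includes picking the candidate that gives the greatest decrease of $f$.

### 4.3. Generalization to Two-Body Hamiltonians

All cells are alike, so an exponentially long chain has a short second-quantized description. We use Feynman's idea of encoding a reversible computation in a Hamiltonian [4].

**Theorem 4.3 (Doubly Exponential Slowdown).** *There is an absolute constant $\epsilon_0>0$ with the following property. For every $K\ge2$, there is a Hamiltonian with one- and two-body terms, for $K+1$ electrons in $18K+4$ spin-orbitals, such that:*

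*(i) apart from an additive constant, its coefficients belong to a fixed finite set;*

*(ii) its FCI matrix has smallest diagonal entry zero and satisfies $\lambda_2-\lambda_1\ge\frac12$;*

*(iii) for $p=\mu=1$, $w\in[\frac14,\frac12]$, and the standard initialization, WTPM-CD has energy error at least $\epsilon_0$ for all $t\le2^{2^K}$.*

*The global rule reaches error below $\epsilon_0$ in a number of steps bounded independently of $K$.*

*Proof.* Consider a counter with $K$ bits and control states $\downarrow_j,\uparrow_j$ for $0\le j\le K$, where $\downarrow_0$ and $\uparrow_0$ are the same state. For $1\le j\le K$, it has three rules acting on the state and on bit $j$:

$$
(\downarrow_j,0)\to(\downarrow_{j-1},0),\qquad
(\uparrow_{j-1},0)\to(\downarrow_{j-1},1),\qquad
(\uparrow_{j-1},1)\to(\uparrow_j,0).
$$

Each configuration has at most one successor and at most one predecessor. By induction, the counter goes from $\downarrow_j$, with its first $j$ bits zero, to $\uparrow_j$ with the same bits in $3(2^j-1)$ moves. The state $\downarrow_K$ has no predecessor and $\uparrow_K$ has no successor. So the component of $(\downarrow_K,0,\dots,0)$ is a path with $m=3(2^K-1)$ edges. Its configurations will label the cells $m,\dots,0$.

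For each bit $j$, introduce orbitals $(j,0)$ and $(j,1)$. The remaining orbitals are called *head orbitals*:

- an orbital $(\sigma,\tau)$ for each state $\sigma\ne\uparrow_K$ and each of the eight vertex types $\tau$;
- one orbital serving as both $(\uparrow_K,\mathsf a)$ and $(\uparrow_K,\mathsf r)$;
- three orbitals $\mathsf o,\mathsf y,\mathsf z$.

The total is $18K+4$.

We define an operator $\hat V$. For each edge of length $L$ inside a cell and each $\sigma\ne\uparrow_K$, include a hopping term of amplitude $q^L$ between the corresponding head orbitals. Do the same for the four edges at $\mathsf y$ or $\mathsf z$, representing cell $m$ by $\downarrow_K$ and giving $\mathsf{oz}$ amplitude $q^{500}$. For each edge $\tau\tau'$ of length $L$ between consecutive cells, and each rule $(\sigma,s)\to(\sigma',s')$ on bit $j$, include

$$
q^L\,\hat c^\dagger_{\sigma'\tau'}\hat c_{\sigma\tau}\,\hat c^\dagger_{js'}\hat c_{js}+\text{h.c.}
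$$

With $\hat N_{\mathrm h}$ the number of head electrons, set

$$
\hat H=\hat V+1-\hat n_{\mathsf o}+\hat n_{\mathsf o}\sum_j\hat n_{j1}
+2(\hat N_{\mathrm h}-1)^2+2\sum_j(\hat n_{j0}+\hat n_{j1}-1)^2.
$$

This satisfies (i). The only determinant with diagonal entry zero occupies $\mathsf o$ and all $(j,0)$. Its connected block of the FCI matrix belongs to $\mathcal F_m(q^{500})$. Fermionic signs do not matter, because that family allows arbitrary signs.

Any other determinant with $h$ head electrons has diagonal entry at least $\max\{1,2(h-1)^2\}$. Its absolute off-diagonal row sum is $O(qh)$, since each head orbital occurs in boundedly many terms of $\hat V$. By Gershgorin's theorem, all other blocks have spectrum above $\frac12$. The reference block has one negative eigenvalue, and its other eigenvalues exceed $\frac12$. This proves (ii).

Both picking rules stay in the reference block. Since $\lfloor m/2\rfloor\ge2^K$, Theorem 4.1(i) gives (iii) with $\epsilon_0=q^{1110}$. The last assertion follows from Remark 3. ∎

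## 5. Conclusion

The local picking rule admits a generic local convergence theory for irreducible matrices, but it can fail, and it has no iteration bound polynomial in the dimension and the Hessian condition number. Failure inside a basin has a simple remedy. If each step also examines one extra row, cycling through all rows for each column, then the proof of Lemma 2.1 makes the whole limiting gradient vanish.

Our lower bounds are worst-case results. The constants $q$ and $\epsilon_0$ are extremely small, and the Hamiltonians are not built from Coulomb integrals. They do not conflict with the good performance reported for molecules in [5, 13, 14]. They show that an explanation of that performance must use more than sparsity, a spectral gap, and a good reference determinant.

Three questions remain open. We do not know which properties of molecular Hamiltonians guarantee a polynomial bound, whether Theorem 2.4 extends to $p>1$, or whether the convergence in Theorem 2.2 is linear for almost every initial point.
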